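\documentclass[aps,prl,onecolumn]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Real Ginibre Fluctuations of Spectral Power Sums in Boundary Driven Dual-Unitary Spin-Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We derive Ginibre fluctuations for a dissipative spin-1/2 chain with local interactions. The chain evolves periodically under interacting dual-unitary XXZ gates and random on-site kicks, whose distribution has a density but may be arbitrarily narrow. Its two end spins are coupled to baths with arbitrary positive rates. Let $\Phi$ be the quantum channel of one period. We determine the joint law of the eigenvalue power sums $\Tr\Phi^t$, $t\geq3$, as the number of spins $N$ tends to infinity. After removing the steady state and rescaling by an explicit radius, the sums with $t\geq t_0$ have the limiting law of the real Ginibre ensemble, up to an error in total variation that is exponentially small in $t_0$. The Ginibre mean and variance and the Gaussian limit persist for $t$ up to $N^{1/13}$. The proof rests on a polynomial spectral gap for all moments of translation invariant random circuits. It also gives the higher moments of the spectral form factor of the closed chain. Our results concern power sums; the nearest neighbour spacing distribution remains open.
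\end{abstract}

\maketitle

\paragraph{Introduction.}
Whether a quantum system is integrable or chaotic is believed to be visible in the fluctuations of its spectrum. For closed systems this is the content of the conjectures of Berry and Tabor \cite{BT} and of Bohigas, Giannoni and Schmit \cite{BGS}. Grobe, Haake and Sommers (GHS) \cite{GHS} turned to damped quantum maps, whose eigenvalues are complex, and proposed Ginibre's random matrices \cite{Ginibre} as the reference for the chaotic case. Akemann, Kieburg, Mielke and Prosen \cite{AKMP} found numerically that this reference also applies to XXZ chains coupled to baths at their ends, which have no classical limit. They described intermediate cases by a two-dimensional (2D) Coulomb gas at inverse temperature $0<\beta<2$, and pointed out that no derivation of random matrix behaviour was available in the dissipative setting. Much evidence has been added since, see \cite{HKKU,SRP} and the review \cite{SRD}. We are not aware, however, of a proof of Ginibre eigenvalue fluctuations for a chain with local interactions, local baths and fixed local dimension.

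For closed chains the known exact results concern power sums of eigenvalues, through the spectral form factor $\E|\Tr U^t|^2$. The Ginibre prediction for power sums is equally sharp. Let $G$ be an $n\times n$ matrix of the real Ginibre ensemble (GinOE), with entries of variance $1/n$. As $n\to\infty$, the traces $\Tr G^t$ converge jointly to \cite{NP,BCG}
\begin{equation}\label{GinOE}
\zeta_t=\chi_t+\sqrt{t}\,g_t,\qquad t=1,2,\ldots,
\end{equation}
where the $g_t$ are independent real standard Gaussians, and $\chi_t$ is $1$ for even $t$ and $0$ for odd $t$. Independent eigenvalues would give a variance of order $n$. The 2D Coulomb gas on the unit disc gives $2t/\beta$ \cite{Forrester,LS}.

Bertini, Kos and Prosen proved that the spectral form factor of disordered dual-unitary circuits has the random matrix value in the thermodynamic limit \cite{BKP1,BKP3}, and Ippoliti extended this to chains with free ends \cite{Ippoliti}. Higher moments were discussed in \cite{FBP,BKP3} and left open. They cannot be avoided here, because already the variance of the trace of a quantum channel involves two replicas. For dissipative systems the mean of the trace has been studied for random Lindblad operators \cite{Can}, for noisy driving \cite{KBP}, and for circuits of infinite local dimension \cite{YS}. Ginibre matrices have also been found in spatial transfer matrices \cite{SDHC} and in the Kraus operators of a finite subsystem \cite{HMHH}. These objects differ from the spectrum of the evolution of the whole open chain.

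We proceed in three steps. First, we prove that a boundary driven, disordered XXZ circuit at the dual-unitary point obeys \eqref{GinOE} for large $t$, without any fitted parameter. Second, we show that this holds as soon as the distance of the anisotropy from the non-interacting points is large compared to $N^{-1/2}$. Third, we establish the fact behind both statements: a translation invariant random circuit on a ring approaches independent Haar unitaries in its momentum sectors, at a rate that is inverse polynomial in the size of the ring and in the order of the moment. We do not prove the GHS conjecture for the spacing distribution, and we do not treat time-independent Liouville operators.

\paragraph{Boundary Driven Floquet Spin-Chains.}
We consider an even number $N\geq4$ of spins $1/2$. Neighbouring spins interact through the XXZ gate
\begin{equation}\label{gate}
V=\exp\Big[-\frac{i\pi}{4}\big(\sigma^x\otimes\sigma^x+\sigma^y\otimes\sigma^y+\Delta\,\sigma^z\otimes\sigma^z\big)\Big]
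=e^{-i\pi/4}\,S\,e^{-i\alpha\,\sigma^z\otimes\sigma^z},
\end{equation}
where $S$ swaps the two spins and $\alpha=\pi(\Delta-1)/4$. Up to single-spin unitaries, every dual-unitary gate on two spins $1/2$ has this form \cite{BKP2}. The gate is non-interacting precisely when $\Delta$ is an odd integer. The unitary part of one period is
\begin{equation}\label{U}
U=(V_{23}V_{45}\cdots V_{N-2,N-1})\,(u'_1\otimes\cdots\otimes u'_N)\,(V_{12}V_{34}\cdots V_{N-1,N})\,(u_1\otimes\cdots\otimes u_N).
\end{equation}
The kicks $u_x,u'_x\in{\rm SU}(2)$ are drawn once and repeated in every period. Throughout, they are independent with a common law $\nu$ that has a density with respect to the Haar measure. The disorder average is denoted by $\E$.

The baths act on the first and the last spin through quantum channels $\cK_{\rm L}$ and $\cK_{\rm R}$. One period maps the density operator $\rho$ to
\begin{equation}\label{Phi}
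\Phi(\rho)=(\cK_{\rm L}\otimes{\rm id}\otimes\cK_{\rm R})(U\rho U^\dagger).
\end{equation}
In a Hermitian operator basis $\Phi$ is a real $4^N\times4^N$ matrix, with an eigenvalue $1$ belonging to the steady state.

To a single-spin channel with Kraus operators $K_m$ we associate its Choi state $C=\frac12\sum_m|K_m\rangle\langle K_m|$, where $|K\rangle=\sum_{a,b}K_{ab}|b\rangle\otimes|a\rangle$. We write $\|\cdot\|_p$ for the Schatten norms and $\|\cdot\|$ for the operator norm. We have $1/2\leq\|C\|_2\leq1$. The lower value is attained only by the completely depolarising channel, and the upper value only by unitary channels. The relevant radius is
\begin{equation}\label{R}
R=\|C_{\rm L}\|_2\,\|C_{\rm R}\|_2=\big(4^{-N}\Tr\Phi^\dagger\Phi\big)^{1/2}.
\end{equation}
This is the radius of the circular law for a Ginibre matrix with the same size and Hilbert--Schmidt norm as $\Phi$.

The baths of \cite{AKMP} correspond to $\cK=e^{\mathcal D}$, with $\mathcal D\rho=\sum_\pm\gamma^\pm(2\sigma^\pm\rho\sigma^\mp-\{\sigma^\mp\sigma^\pm,\rho\})$ and $\sigma^\pm=(\sigma^x\pm i\sigma^y)/2$. In terms of $\Gamma=\gamma^++\gamma^-$ and $\mu=(\gamma^+-\gamma^-)/\Gamma$ one finds
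\begin{equation}\label{bath}
\|C\|_2^2=\tfrac14\big[(1+e^{-2\Gamma})^2+\mu^2(1-e^{-2\Gamma})^2\big],
\end{equation}
which lies strictly between $1/4$ and $1$ for all positive rates.

\paragraph{Comparing the Chain with the Ginibre Prediction.}
We remove the steady state and divide the other eigenvalues by $R$. Their power sums are
\begin{equation}\label{xi}
\xi_t=R^{-t}\big(\Tr\Phi^t-1\big).
\end{equation}
The anisotropy will enter only through the effective length
\begin{equation}
N_\Delta=N\sin^2(2\alpha)=N\cos^2(\pi\Delta/2).
\end{equation}

\medskip\noindent{\bf Theorem 1.} {\it Assume that neither boundary channel is completely depolarising, and that at least one is not unitary. Let $N\to\infty$, with $\Delta$ fixed or depending on $N$, such that $N_\Delta\to\infty$. Put $T=\lfloor N_\Delta^{1/13}\rfloor$. Then the following holds, with constants $c,C>0$ that depend only on $\nu$ and on the two channels.

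(a) The finite-dimensional distributions of $(\xi_t)_{t\geq3}$ converge to those of a sequence $(\xi^\infty_t)_{t\geq3}$ of independent variables. Its law is given by \eqref{limit} below and does not depend on $\Delta$ or $\nu$. It can be coupled to the GinOE sequence \eqref{GinOE} such that, for every $t_0\geq3$,
\begin{equation}\label{coupling}
{\rm Prob}\big(\xi_t^\infty=\zeta_t\ \text{for all}\ t\geq t_0\big)\geq1-Ce^{-ct_0}.
\end{equation}

(b) For all $3\leq t\leq T$,
\begin{equation}\label{meanvar}
|\E\,\xi_t-\chi_t|+|\Var\xi_t-t|\leq Ce^{-ct}.
\end{equation}
For any fixed number of distinct times $t_1,\ldots,t_m\leq T$ tending to infinity with $N$, the variables $\xi_{t_i}/\sqrt{t_i}$ converge to independent standard Gaussians, in law and with all moments.

(c) The empirical distribution of the numbers $\xi_t/\sqrt t$, $3\leq t\leq T$, of a single chain converges weakly to the standard Gaussian, in probability.}

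\medskip
The variance in \eqref{meanvar} results from cancellations among exponentially many eigenvalues $\lambda_i$. For the baths \eqref{bath} we have $|\det\Phi|=\exp[-4^N(\Gamma_{\rm L}+\Gamma_{\rm R})]$, so that $\sum_i|\lambda_i|^{2t}\geq4^Ne^{-2t(\Gamma_{\rm L}+\Gamma_{\rm R})}$. Independent phases would thus produce a variance of order $4^N$. Compared with the Coulomb gas on the disc of radius $R$, the actual variance selects $\beta=2$.

The theorem also distinguishes between Ginibre ensembles. Their bulk spacing distributions coincide \cite{AKMP}, but the alternating mean $\chi_t$ is that of the GinOE. This is the ensemble suggested by the preservation of Hermiticity.

The assumptions on the channels and on $\Delta$ are needed. If one channel is completely depolarising, then $\Tr\Phi^t=1$ by \eqref{dual} below. If both are unitary, then $\Tr\Phi^t$ is a squared modulus and $\xi_t\geq-1$. At $\Delta=1$ all traces are determined by three numbers. For Haar distributed kicks and fixed $t$, this free behaviour persists when $N(\Delta-1)^2\to0$, see Sec.~C of the supplement. In that case the transition therefore takes place on the scale $|\Delta-1|\sim N^{-1/2}$, and intermediate behaviour at fixed $\Delta$ is a finite-size effect.

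\paragraph{Exchange of Space and Time.}
Following \cite{BKP1,BKP3}, we read the trace in the space direction. The closed world line of one spin consists of $2t$ segments $A_0,B_0,\ldots,A_{t-1},B_{t-1}$, where $A_j$ carries the kick $u_x$ and $B_j$ the kick $u'_x$. We regard the segments as a ring of $2t$ spins, with Hilbert space $\cH_t$. For $g\in{\rm U}(4)$ we define the two {\it layers}
\begin{equation}
\ell_0(g)=\prod_{j\in\mathbb Z_t}g_{A_jB_j},\qquad \ell_1(g)=\prod_{j\in\mathbb Z_t}g_{B_jA_{j+1}}.
\end{equation}
The matrix element $\langle c,d|V|a,b\rangle=e^{-i\pi/4}\delta_{cb}\delta_{da}\exp[-i\alpha(-1)^{a+b}]$ is invariant under $b\leftrightarrow c$. Hence the $t$ gates on the bond $(x,x+1)$ act on the ring as $\ell_0(V)$ for odd $x$, and as $\ell_1(V)$ for even $x$. The kicks act as $h_x=\ell_0(u_x\otimes u_x'^{\,\top})$ for odd $x$, and as $h_x=\ell_0(u_x^\top\otimes u'_x)$ for even $x$. The bulk of the chain thus becomes the unitary operator
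\begin{equation}\label{W}
W_t=h_N\,\ell_0(V)\,h_{N-1}\,\ell_1(V)\cdots\ell_1(V)\,h_2\,\ell_0(V)\,h_1 .
\end{equation}

The trace of a channel is the sum of the squared moduli of the traces of its Kraus operators. The boundary Kraus operators act while the end spins are idle. On the left they insert vectors $|K\rangle$ on the bonds $(B_j,A_{j+1})$, and on the right covectors $\langle\overline K|$. Summing over them gives the exact formula
\begin{equation}\label{dual}
\Tr\Phi^t=4^t\Tr\big[F_{\rm R}W_tF_{\rm L}W_t^\dagger\big],\qquad F_{\rm L}=C_{\rm L}^{\otimes t},\quad F_{\rm R}=\overline{C}_{\rm R}^{\,\otimes t}.
\end{equation}

All operators in \eqref{dual} commute with the translation $\Pi:j\to j+1$. Let $\cH_{t,\kappa}$, $\kappa\in\mathbb Z_t$, be its eigenspaces, the momentum sectors, with projectors $P_\kappa$ and dimensions $d_\kappa$. From $\Tr\Pi^s=4^{\gcd(s,t)}$ we obtain
\begin{equation}\label{dim}
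|d_\kappa-4^t/t|\leq2^t.
\end{equation}
The limit in Theorem 1(a) is
\begin{equation}\label{limit}
\xi_t^\infty=R^{-t}\Big(4^t\Tr\big[F_{\rm R}W^\infty_tF_{\rm L}W_t^{\infty\dagger}\big]-1\Big),\qquad W_t^\infty=\bigoplus_{\kappa}W_{t,\kappa},
\end{equation}
where all $W_{t,\kappa}$ are independent and Haar distributed on ${\rm U}(\cH_{t,\kappa})$.

\paragraph{Random Matrix Universality.}
The operators $W_t$ are built from the same kicks for all $t$ and in all sectors. Their convergence to independent Haar matrices is not automatic, since local gates with a symmetry need not generate all symmetric unitaries \cite{ZZKS,Marvian}. For an open segment in place of the ring there is no translation symmetry, and a Haar limit was found by Ho and Choi \cite{HoChoi}.

Fix $T\geq3$ and $t_1,\ldots,t_k\in\{3,\ldots,T\}$, with repetitions allowed. A family of unitaries $W=(W_t)_{3\leq t\leq T}$ acts unitarily on $\bigotimes_i{\rm End}(\cH_{t_i})$ by
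\begin{equation}
\cR(W)\,(X_1\otimes\cdots\otimes X_k)=\bigotimes_{i=1}^kW_{t_i}X_iW_{t_i}^\dagger .
\end{equation}
Let $\mathsf P$ be the orthogonal projector onto the vectors fixed by $\mathsf G=\prod_{t=3}^T\mathsf G_t$, where $\mathsf G_t=\prod_\kappa{\rm SU}(\cH_{t,\kappa})$. It commutes with the action of every layer.

\medskip\noindent{\bf Theorem 2.} {\it There is a constant $c>0$, depending only on $\nu$, such that the operators \eqref{W} satisfy
\begin{equation}\label{gap}
\big\|\E\,\cR(W)\,(1-\mathsf P)\big\|\leq\exp\big[-cN_\Delta/(kT)^{11}\big]
\end{equation}
for all $N$, $\Delta$, $k$, $T$ and $t_1,\ldots,t_k$ as above.}

\medskip
The proof is given in Sec.~A of the supplement. The idea is that a typical configuration of the spins $A_j$ has no translation symmetry. It can therefore serve as an address for each individual spin $B_j$, and vice versa. We combine this with two known techniques: the comparison with short structured circuits through almost invariant vectors \cite{Chen}, and the use of Casimir operators to bound spectral gaps \cite{HLT}.

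The second ingredient concerns Haar matrices only. It is proved in Sec.~B.

\medskip\noindent{\bf Proposition 3.} {\it Let the boundary channels be as in Theorem 1. Then the means and the variances of $\xi_t^\infty$ and $\zeta_t$ differ by at most $Ce^{-ct}$, and so do their laws in total variation. Every moment of $\xi_t^\infty/\sqrt t$ is bounded uniformly in $t\geq3$.}

\medskip\noindent{\it Proof of Theorem 1.} Put $\widehat F=F-4^{-t}$ for $F=F_{\rm L},F_{\rm R}$, so that $\|\widehat F\|_2\leq1$. By \eqref{dual},
\begin{equation}\label{hat}
\xi_t=(4/R)^t\Tr\big[\widehat F_{\rm R}W_t\widehat F_{\rm L}W_t^\dagger\big].
\end{equation}
Hence $\prod_i\xi_{t_i}$ is a matrix element of $\cR(W)$, with the vector $f=\bigotimes_i\widehat F_{\rm L}$ on the right. This vector is unchanged by phases that are constant on each momentum sector. Therefore $\mathsf Pf=\E\,\cR(W^\infty)f$, and $\cR(W)\mathsf Pf=\mathsf Pf$. Since $R>1/4$, Theorem 2 yields
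\begin{equation}\label{moments}
\Big|\E\prod_{i=1}^k\xi_{t_i}-\E\prod_{i=1}^k\xi^\infty_{t_i}\Big|\leq16^{kT}\exp\big[-cT^2/k^{11}\big]\qquad(3\leq t_i\leq T).
\end{equation}
For fixed $t$ the variables are bounded, so the convergence in (a) follows. To obtain \eqref{coupling}, couple $\xi^\infty_t$ and $\zeta_t$ optimally, independently for each $t$, and sum the bounds of Proposition 3.

Eq.~\eqref{meanvar} follows from \eqref{moments} with $k=1,2$ and Proposition 3. The proposition also shows that all moments of $\xi_t^\infty/\sqrt t$ tend to the Gaussian ones. Together with \eqref{moments} and the method of moments this proves the rest of (b).

For (c), let $\varphi$ be bounded and continuous. By (b) with $m=1,2$, the average of $\varphi(\xi_t/\sqrt t)$ over $3\leq t\leq T$ has a mean tending to the Gaussian value and a variance tending to zero. \hfill$\square$

\medskip
Theorem 2 also settles the higher moments for the closed circuit.

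\medskip\noindent{\bf Corollary 4.} {\it Remove the baths and close the chain, $U_{\rm per}=V_{N,1}U$. For $t\geq3$ and $1\leq k<3\cdot4^{t-1}/t$,
\begin{equation}
\Big|\E\,|\Tr U_{\rm per}^t|^{2k}-k!\,t^k\Big|\leq16^{kt}\exp\big[-cN_\Delta/(kt)^{11}\big].
\end{equation}}

\noindent{\it Proof.} We have $\Tr U_{\rm per}^t=\Tr[\ell_1(V)W_t]$. The moment is thus the trace of $\E\,\cR(\ell_1(V)W)$, with all $t_i=t=T$, on a space of dimension $16^{kt}$. The complement of the range of $\mathsf P$ is bounded by \eqref{gap}.

On vectors fixed by $\mathsf G$, the phase of sector $\kappa$ acts with charges that are multiples of $d_\kappa$ and at most $k$ in modulus. Since $d_\kappa\geq3\cdot4^{t-1}/t>k$, see \eqref{udim}, these charges vanish. The range of $\mathsf P$ therefore contributes $\Tr\mathsf P=\E|\sum_\kappa\Tr W_{t,\kappa}|^{2k}$. This equals $k!\,t^k$, because up to order $d$ in each of $\Tr W$ and its conjugate, the trace of a Haar matrix $W\in{\rm U}(d)$ has the moments of a standard complex Gaussian \cite{DS}. \hfill$\square$

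\paragraph{Conclusions.}
We have shown that the eigenvalue power sums of a disordered, boundary driven dual-unitary spin-chain follow the real Ginibre ensemble, for times $1\ll t\leq N_\Delta^{1/13}$. The interactions and the baths are local, the period consists of two layers of gates, and the disorder may be arbitrarily weak. The baths enter the limit of large $t$ only through the radius \eqref{R}.

Power sums do not determine the local statistics in the bulk of a complex spectrum, so the spacing distribution observed in \cite{AKMP} is still unproved for these chains. Nor have we shown that $R$ is the edge of the spectrum, which would require control of times much longer than $N$. The exponent $1/13$ has not been optimised. It remains to be seen whether the method extends to chains with a conserved magnetisation, and to gates away from the dual-unitary point.

\section*{Supplementary Material}

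\section*{A. Spectral Gap of Translation Invariant Circuits}

In this section we prove Theorem 2. We first show that a vector which is almost fixed by all layers is close to a vector fixed by $\mathsf G$. We then apply this to the random circuit.

\subsection*{Notation}

We treat the rings $3\leq t\leq T$ simultaneously. Operators are families $X=(X_t)$ commuting with $\Pi$, and $\|X\|=\max_t\|X_t\|$. For any operator $M$ on a ring we write
\begin{equation}
[M]=\sum_{j\in\mathbb Z_t}\Pi^jM\Pi^{-j}.
\end{equation}
Let $J(X)$ be the sum over $i$ of the commutator with $X_{t_i}$, acting on the $i$th tensor factor. Then
\begin{equation}
\cR(e^{iX})=e^{iJ(X)}\ \ (X=X^\dagger),\qquad J(X^\dagger)=J(X)^\dagger,\qquad\|J(X)\|\leq2k\|X\|.
\end{equation}
For a vector $v$ we define the seminorm $q_v(X)=\|J(X)v\|$. It satisfies
\begin{equation}\label{cov}
q_v(hXh^{-1})=q_{\cR(h)^{-1}v}(X).
\end{equation}
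We say that $h$ {\it moves $v$ by} $\|\cR(h)v-v\|$. This quantity is subadditive under products. In this section $C$ denotes absolute constants.

We will repeatedly use the following observation. If $\|\sum_n\pm X_n\|\leq T$ for all choices of signs, then averaging over the signs gives $\sum_nq_v(X_n)^2\leq(2kT)^2\|v\|^2$. For such a family, therefore,
\begin{equation}\label{switch}
\Big(\sum_nq_{v'}(X_n)^2\Big)^{1/2}\leq\Big(\sum_nq_v(X_n)^2\Big)^{1/2}+2kT\|v-v'\|.
\end{equation}

The basis vectors of $\cH_t$ are $|a,b\rangle$, where $a,b\in\{0,1\}^{\mathbb Z_t}$ are the configurations of the spins $A_j$ and $B_j$. Our convention is $\sigma^z={\rm diag}(1,-1)$ and $\sigma^-=|1\rangle\langle0|$. We write $E(a',b';a,b)$ for the operator which equals $\big[\,|a',b'\rangle\langle a,b|\,\big]$ on this ring and vanishes on all others.

A configuration $a$ is called {\it primitive} if its $t$ translates are distinct. Let $\Omega$ be the set of primitive configurations. For $t\geq3$ at most $2^{t-2}$ configurations are not primitive: their number is $2,4,2$ for $t=3,4,5$, and at most $2^{t/2+1}$ in general. Each of them satisfies $\sum_ja_je^{2\pi ij/t}=0$. Consequently,
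\begin{equation}\label{words}
\text{if }a\notin\Omega\text{, then changing one letter of $a$, or moving one letter $1$ to an empty site, gives an element of }\Omega.
\end{equation}

\subsection*{Almost Invariant Vectors}

\noindent{\bf Lemma 5.} {\it Suppose that every layer $\ell_0(g),\ell_1(g)$, $g\in{\rm U}(4)$, moves $v$ by at most $\varepsilon$. Then $\|v-\mathsf Pv\|\leq Ck^{9/2}T^4\varepsilon$.}

\medskip\noindent{\it Step 1: Controlled rotations.}
The operator $\Lambda=\ell_1(S)\ell_0(S)$ carries $A_j$ to $A_{j+1}$ and $B_j$ to $B_{j-1}$. Thus $\Lambda^n\ell_i(g)\Lambda^{-n}$ acts on the pairs $\{A_{j+2n+i},B_j\}$.

Let $\sigma$ be a Pauli matrix and $I\subset\{0,\ldots,2T-1\}$. For each $r\in I$, apply to every $B_j$ a fixed Pauli matrix anticommuting with $\sigma$, controlled by $A_{j+r}$. Taking the values of $r$ in increasing order, this circuit needs at most $CT$ layers. It conjugates $[\sigma_{B_0}]$ into
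\begin{equation}
X_I=\Big[\sigma_{B_0}\prod_{r\in I}\sigma^z_{A_r}\Big].
\end{equation}
Since $\exp(i\theta[\sigma_{B_0}])$ is a layer, $e^{i\theta X_I}$ moves $v$ by at most $CT\varepsilon$. The operator $J(X_I)$ has integer spectrum. Averaging over $\theta\in[0,2\pi]$ shows that $v$ is within $CT\varepsilon$ of its kernel. Hence
\begin{equation}\label{XI}
q_v(X_I)\leq CkT^2\varepsilon.
\end{equation}

Let $w_j(a)=(a_j,a_{j+1},\ldots,a_{j+2T-1})$ be the word of length $2T$ that is read around the ring from position $j$. For $w\in\{0,1\}^{2T}$, let $\pi_w$ project onto the configurations with $w_0(a)=w$, and put $Y_w(\sigma)=[\pi_w\sigma_{B_0}]$. Then
\begin{equation}
X_I=\sum_w(-1)^{\sum_{r\in I}w_r}\,Y_w(\sigma).
\end{equation}
Parseval's identity and \eqref{XI} give
\begin{equation}\label{Yw}
\sum_wq_v(Y_w(\sigma))^2\leq(CkT^2\varepsilon)^2 .
\end{equation}

The $Y_w(\sigma)$ generate an action of the group $\mathsf H_B=\prod_w{\rm SU}(2)$, whose element $(h_w)$ applies $h_{w_j(a)}$ to $B_j$. Its Casimir operator $\sum_{w,\sigma}J(Y_w(\sigma))^2$ is at least $3$ on the orthogonal complement of the fixed vectors. Let $v_B$ be the projection of $v$ onto these fixed vectors. Exchanging the roles of $A$ and $B$, we define $\mathsf H_A$ and $v_A$ likewise. From \eqref{Yw} and its counterpart we obtain
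\begin{equation}\label{vAB}
\|v-v_A\|+\|v-v_B\|\leq CkT^2\varepsilon.
\end{equation}

\medskip\noindent{\it Step 2: Single spin flips on a single ring.}
From now on we fix $t$. Let $a\in\Omega$, and suppose that the word $w_0(a)$ also occurs on the ring $t'$. It then has periods $t$ and $t'$ and length at least $t+t'$, so it has period $\gcd(t,t')$ \cite{FW}. As $a$ is primitive, $t$ divides $t'$. Therefore
\begin{equation}\label{edges}
Y_{w_0(a)}(\sigma^-)=\sum_{m:\,mt\leq T}\ \sum_{b\in\{0,1\}^{mt},\ b_0=0}E(a^m,b^+;a^m,b).
\end{equation}
Here $a^m$ is the $m$-fold repetition of $a$, and $b^+$ is $b$ with $b_0$ changed to $1$.

Consider the torus $h_w=\exp(i\theta_w\sigma^z)$ of $\mathsf H_A$. It multiplies $|a,b\rangle$ by $e^{i\phi(a,b)}$, where
\begin{equation}
\phi(a,b)=\sum_j(-1)^{a_j}\theta_{w_j(b)}.
\end{equation}
Each term of \eqref{edges} is a weight vector under conjugation, with weight $\phi(a^m,b^+)-\phi(a^m,b)$. Because $b$ and $b^+$ contain different numbers of ones, no $\theta_w$ occurs in both parts of this difference.

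Let $\Omega'=\{b\in\Omega:\ b_0=0,\ b^+\in\Omega\}$. Each non-primitive configuration belongs to one pair $(b,b^+)$, so $|\Omega'|\geq2^{t-2}$. We claim that a term with $m=1$ and $b\in\Omega'$ shares its weight with no other term of \eqref{edges}. This weight involves exactly the $2t$ words $w_j(b)$ and $w_j(b^+)$, all of period $t$. There are two cases to exclude.
\begin{itemize}
\item In a term with $m\geq2$, at least one of the two $B$-configurations is primitive of length $mt$, by \eqref{words}. Its words occur with coefficients $\pm1$ and do not have period $t$.
\item A term with $m=1$ that involves the same words must come from a translate $\Pi^sb$. Equality of the coefficients then requires $\Pi^sa=a$, hence $s=0$.
\end{itemize}

Since $v_A$ is fixed by the torus, the vectors $J(X)v_A$ are orthogonal for operators $X$ of different weights. The squared seminorms of the terms with $m=1$, $b\in\Omega'$ thus add up to at most $q_{v_A}(Y_{w_0(a)}(\sigma^-))^2$. We sum over $a$ and use \eqref{switch}, \eqref{Yw} and \eqref{vAB}:
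\begin{equation}\label{single}
\sum_{a\in\Omega}\sum_{b\in\Omega'}q_{v_A}\big(E(a,b^+;a,b)\big)^2\leq\delta^2,\qquad\delta=Ck^2T^3\varepsilon.
\end{equation}

\medskip\noindent{\it Step 3: Arbitrary transitions.}
For $b\in\Omega'$ the $2t$ words $w_j(b),w_j(b^+)$ are distinct. An element of $\mathsf H_A$ with $h_w\in\{1,i\sigma^x\}$ can therefore flip any set of $A$-spins when the $B$-configuration is $b$, and any other set when it is $b^+$. By \eqref{cov}, the number $q_{v_A}(E(a',b^+;a,b))$ does not depend on $a,a'\in\{0,1\}^{\mathbb Z_t}$. Since $|\Omega|\geq2^{t-1}$, \eqref{single} gives
\begin{equation}
\sum_{a,a'}\sum_{b\in\Omega'}q_{v_A}\big(E(a',b^+;a,b)\big)^2\leq2^{t+1}\delta^2 .
\end{equation}
We split this sum into $2^t$ parts according to $a+a'$ modulo $2$. In each part, any signed sum of the operators has the form $[M]$ with a signed partial permutation matrix $M$, so its norm is at most $t$. By \eqref{switch} and \eqref{vAB} we may replace $v_A$ by $v_B$, with the bound $C2^t\delta^2$.

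Write $a\nsim a'$ if $a$ and $a'$ are not translates of each other. If both are primitive, the same flipping argument for $\mathsf H_B$ shows that $q_{v_B}(E(a',b';a,b))$ does not depend on $b$ and $b'$. Using $|\Omega'|\geq2^{t-2}$, we arrive at
\begin{equation}\label{all}
\sum_{a,a'\in\Omega,\ a\nsim a'}\ \sum_{b,b'}q_{v_B}\big(E(a',b';a,b)\big)^2\leq C4^t\delta^2 .
\end{equation}

\medskip\noindent{\it Step 4: The Casimir operator.}
Let $\cG\subset\cH_t$ be the span of all $|a,b\rangle$ with $a\in\Omega$, and let $\cB$ be its orthogonal complement. Their momentum components are denoted by $\cG_\kappa$ and $\cB_\kappa$. Choose one $a$ from each translation orbit in $\Omega$. The vectors $\sqrt t\,P_\kappa|a,b\rangle$ form an orthonormal basis of $\cG_\kappa$, which is divided into $|\Omega|/t\geq2$ blocks of size $2^t$. Its dimension $n$ satisfies
\begin{equation}\label{udim}
d_\kappa\geq n=\frac{2^t|\Omega|}{t}\geq\frac{3\cdot4^{t-1}}{t}\geq16,\qquad 2n>d_\kappa .
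\end{equation}
The last inequality follows from \eqref{dim} and $2^t>2t$.

Let $e^\kappa_{ij}$ be the matrix units in this basis. The operators in \eqref{all} are the sums $\sum_\kappa e^{2\pi\sqrt{-1}\,\kappa s/t}e_{ij}^\kappa$, with $s\in\mathbb Z_t$ and with $i,j$ in different blocks. Each of them occurs $t$ times. Parseval's identity in $s$ yields
\begin{equation}
\sum_\kappa\ \sum_{i,j\ \text{in different blocks}}q_{v_B}(e_{ij}^\kappa)^2\leq C4^t\delta^2/t^2 .
\end{equation}
If $i\neq j$ lie in the same block and $l$ lies outside, then $e^\kappa_{ij}$ is the commutator of $e^\kappa_{il}$ and $e^\kappa_{lj}$. Hence
\begin{equation}
q_{v_B}(e^\kappa_{ij})\leq2k\big(q_{v_B}(e^\kappa_{il})+q_{v_B}(e^\kappa_{lj})\big).
\end{equation}
We square this, average over the at least $2^t$ choices of $l$, and sum over $i$ and $j$. The result is
\begin{equation}\label{offdiag}
\sum_\kappa\sum_{i\neq j}q_{v_B}(e_{ij}^\kappa)^2\leq Ck^24^t\delta^2/t^2 .
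\end{equation}

On an irreducible representation of ${\rm U}(n)$ with highest weight $\lambda$, the Casimir operator $\sum_{i,j}J(e_{ji})J(e_{ij})$ equals $|\lambda|^2+\sum_{i<j}(\lambda_i-\lambda_j)$. Its diagonal part is at most $|\lambda|^2$, since no weight is longer than $\lambda$. The off-diagonal part is therefore at least $n-1$, unless ${\rm SU}(n)$ acts trivially. Let $v_H$ be the projection of $v_B$ onto the vectors fixed by $\mathsf H=\prod_\kappa{\rm SU}(\cG_\kappa)$. Then \eqref{vAB}, \eqref{udim} and \eqref{offdiag} imply
\begin{equation}\label{vH}
\|v-v_H\|\leq Ck\delta .
\end{equation}

\medskip\noindent{\it Step 5: Periodic configurations.}
Consider $\Sigma^\pm=[\sigma^\pm_{A_0}]$. From the counterpart of \eqref{XI} with $I=\emptyset$ and from \eqref{vH},
\begin{equation}
q_{v_H}(\Sigma^\pm)\leq\delta',\qquad\delta'=Ck^4T^4\varepsilon .
\end{equation}
By \eqref{words}, $\Sigma^\pm$ maps $\cB$ into $\cG$. Let $M^\pm$ be these restrictions. On our ring, $\Sigma^+\Sigma^-+\Sigma^-\Sigma^+$ equals $t$ plus terms that move one letter $1$. Again by \eqref{words}, these terms have no matrix elements within $\cB$. Thus
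\begin{equation}\label{MM}
(M^+)^\dagger M^++(M^-)^\dagger M^-=t\qquad\text{on }\cB .
\end{equation}

The map $X\mapsto J(X)v_H$ is $\mathsf H$-equivariant, so different isotypic components have orthogonal images. The space ${\rm Hom}(\cB_\kappa,\cG_\kappa)$ is the full isotypic component of the defining representation of ${\rm SU}(\cG_\kappa)$. Here we use that for $n\geq3$ this representation is not equivalent to its dual or to the adjoint one. By Schur's lemma there is an operator $Q\geq0$ on $\cB$ such that
\begin{equation}
q_{v_H}(M)^2=\Tr(QM^\dagger M)\qquad\text{for all }M\in\bigoplus_\kappa{\rm Hom}(\cB_\kappa,\cG_\kappa).
\end{equation}
As $q_{v_H}(M^\pm)\leq q_{v_H}(\Sigma^\pm)$, \eqref{MM} gives $t\Tr Q\leq2\delta'^2$. Hence $q_{v_H}(M)\leq\delta'\|M\|$ for all such $M$. The same argument applies to $M^\dagger$, because $(M^\pm)^\dagger$ is the corresponding component of $\Sigma^\mp$. If $\|M\|\leq\pi/2$, the unitary $\exp(M-M^\dagger)$ therefore moves $v_H$ by at most $\pi\delta'$.

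By the theory of principal angles, such a unitary can carry the spaces $\cG_\kappa$ to any given $n$-dimensional subspaces $\cG'_\kappa\subset\cH_{t,\kappa}$. So every element of $\prod_\kappa{\rm SU}(\cG'_\kappa)$ moves $v_H$ by at most $2\pi\delta'$.

Every element of $\mathsf G_t$ is a product of two elements of this kind. To see this, diagonalise it in each sector. Then factorise it into two diagonal matrices of unit determinant, one acting on the coordinates $1,\ldots,n$ and the other on $n,\ldots,d_\kappa$. The second set has at most $n$ elements, since $2n>d_\kappa$. Averaging over $\mathsf G_t$ and using \eqref{vH}, we find that $v$ is within $C\delta'$ of a vector fixed by $\mathsf G_t$.

Finally, the projectors onto the fixed vectors of the different groups $\mathsf G_t$ commute, and at most $k$ of them differ from the identity. Hence $\|v-\mathsf Pv\|\leq C\sqrt k\,\delta'$, which proves Lemma 5. \hfill$\square$

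\subsection*{Proof of Theorem 2}

We may assume $\sin2\alpha\neq0$. For every non-trivial irreducible representation $\pi$ of ${\rm SU}(2)$ we have $\|\int\pi\,d\nu\|<1$. Otherwise $\pi(u)x$ would be constant on a set of positive Haar measure for some $x\neq0$, and by analyticity on the whole group. These norms tend to zero with the dimension, by the Riemann--Lebesgue lemma. Their squares are thus bounded by $1-\eta$, for some $\eta=\eta(\nu)>0$. The same bound holds for the transposed kicks.

Let $\mathcal F$ be the space of vectors fixed by all single-spin layers $\ell_0(u\otimes u')$. Each operator $\mathsf K_x=\E\,\cR(h_x)$ is the identity on $\mathcal F$, preserves its orthogonal complement, and satisfies
\begin{equation}\label{loss}
\|\mathsf K_xy\|^2\leq\|y\|^2-\eta\,{\rm dist}(y,\mathcal F)^2 .
\end{equation}
By independence, $\E\,\cR(W)$ is a product of contractions commuting with $\mathsf P$. It contains $\lfloor N/3\rfloor\geq N/4$ disjoint blocks of the form
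\begin{equation}
\mathsf T=\mathsf K_{x+1}\,\cR(\ell_{1-i}(V))\,\mathsf K_x\,\cR(\ell_i(V))\,\mathsf K_{x-1},\qquad i\in\{0,1\}.
\end{equation}

Let $y$ be a unit vector with $\mathsf Py=0$, and write $\|\mathsf Ty\|^2=1-\gamma$. Put $\varepsilon_0=(\gamma/\eta)^{1/2}$ and $v=\cR(\ell_i(V))\mathsf K_{x-1}y$. By \eqref{loss}, each of the three operators $\mathsf K$ is applied to a vector within $\varepsilon_0$ of $\mathcal F$. It follows that $v$ is within $3\varepsilon_0$ of each of the spaces
\begin{equation}
\mathcal F,\qquad\cR(\ell_i(V))\,\mathcal F,\qquad\cR(\ell_{1-i}(V))^{-1}\mathcal F .
\end{equation}
Therefore $q_v([X])\leq6kT\varepsilon_0$ in the following three cases: $X$ is a single-spin Pauli matrix; $X=V(\sigma^x\otimes1)V^{-1}$ on a bond of type $i$; or $X=V^{-1}(\sigma^x\otimes1)V$ on a bond of type $1-i$.

From \eqref{gate} we have
\begin{equation}
V^{\pm1}(\sigma^x\otimes1)V^{\mp1}=\cos(2\alpha)\,1\otimes\sigma^x\pm\sin(2\alpha)\,\sigma^z\otimes\sigma^y .
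\end{equation}
Thus $q_v([\sigma^z\otimes\sigma^y])\leq CkT\varepsilon_0/|\sin2\alpha|$ on both types of bonds. Single-spin layers move $v$ by at most $6\varepsilon_0$. By \eqref{cov}, a bound of the same form therefore holds for every product of two Pauli matrices.

Every $g\in{\rm U}(4)$ is the exponential of a linear combination of Pauli products with bounded coefficients, and phases act trivially. So Lemma 5 applies with $\varepsilon=CkT\varepsilon_0/|\sin2\alpha|$. Since $\mathsf Pv=0$, we obtain
\begin{equation}
1-\gamma\leq\|v\|^2\leq\frac{Ck^{11}T^{10}}{\eta\sin^2(2\alpha)}\,\gamma .
\end{equation}
Hence $\gamma\geq c\sin^2(2\alpha)/(kT)^{11}$. Multiplying the bounds for all blocks gives \eqref{gap}. \hfill$\square$

\section*{B. Gaussian Limit of the Haar Model}

In this section we prove Proposition 3. Constants may now depend on the two channels. Put $D=4^t$, $r_{\rm L}=\|C_{\rm L}\|_2$ and $r_{\rm R}=\|C_{\rm R}\|_2$. Both norms exceed $1/2$. By symmetry we may assume that $C_{\rm L}$ is not a pure state, so that $\|C_{\rm L}\|_p$ is strictly decreasing in $p$. If $s\in\mathbb Z_t$ has order $m$, then $\Pi^s$ permutes the $t$ bonds in $t/m$ cycles of length $m$. Hence, for $C\geq0$,
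\begin{equation}\label{cycle}
\Tr(\Pi^sC^{\otimes t})=\|C\|_m^t .
\end{equation}

\subsection*{Mean and Variance}

The Haar average of \eqref{hat} is
\begin{equation}
R^t\,\E\,\xi_t^\infty=\sum_\kappa\frac{D}{d_\kappa}\Tr(P_\kappa\widehat F_{\rm L})\Tr(P_\kappa\widehat F_{\rm R}).
\end{equation}
Put $a_s=\Tr(\Pi^s\widehat F_{\rm L})=\|C_{\rm L}\|_m^t-4^{t/m-t}$, and define $b_s$ likewise for the right channel. We have $a_0=0$, $a_{-s}=a_s$ and $0\leq a_s\leq\|C_{\rm L}\|_m^t$. Moreover, $D/d_\kappa=t(1+O(t2^{-t}))$ by \eqref{dim}. Parseval's identity, together with the Cauchy--Schwarz inequality for the error, gives
\begin{align}
R^t\,\E\,\xi_t^\infty&=\sum_{s\neq0}a_sb_s+O(t^22^{-t}R^t)\nonumber\\
&=\chi_t\,(r_{\rm L}^t-2^{-t})(r_{\rm R}^t-2^{-t})+O\big(t\|C_{\rm L}\|_3^t\,r_{\rm R}^t\big)+O(t^22^{-t}R^t).
\end{align}
Thus $\E\,\xi_t^\infty=\chi_t+O(e^{-ct})$. The alternating mean of the GinOE comes from the translation by half the ring.

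Let $F_{{\rm L},\kappa}$ and $F_{{\rm R},\kappa}$ be the traceless parts of the restrictions of $F_{\rm L}$ and $F_{\rm R}$ to $\cH_{t,\kappa}$. The centred variable is
\begin{equation}
Z=R^t(\xi^\infty_t-\E\,\xi_t^\infty)=D\sum_\kappa f_\kappa,\qquad f_\kappa=\Tr\big[F_{{\rm R},\kappa}W_{t,\kappa}F_{{\rm L},\kappa}W_{t,\kappa}^\dagger\big].
\end{equation}
Schur orthogonality in the adjoint representation yields
\begin{equation}
\E Z^2=D^2\sum_\kappa\frac{\|F_{{\rm L},\kappa}\|_2^2\,\|F_{{\rm R},\kappa}\|_2^2}{d_\kappa^2-1}.
\end{equation}
Removing the trace lowers the squared norm in each sector by at most $1/d_\kappa$. We apply \eqref{cycle} to $C_{\rm L}^2$ and obtain
\begin{equation}
\|F_{{\rm L},\kappa}\|_2^2=\frac{r_{\rm L}^{2t}}{t}+O\big(\|C_{\rm L}\|_4^{2t}+t4^{-t}\big),\qquad
\sum_\kappa\|F_{{\rm R},\kappa}\|_2^2=r_{\rm R}^{2t}+O(t^24^{-t}).
\end{equation}
Both errors are exponentially small relative to the main terms. Therefore
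\begin{equation}\label{varZ}
\E Z^2=tR^{2t}\big(1+O(e^{-ct})\big).
\end{equation}

\subsection*{Total Variation and Higher Moments}

It suffices to consider large $t$. We use Stein's method for eigenfunctions of the Laplacian, in the spirit of \cite{Meckes}. The phases of the $W_{t,\kappa}$ do not matter, so we work on $\prod_\kappa{\rm SU}(d_\kappa)$ with the Hilbert--Schmidt metric. The Poincar\'e constant of this group is at most $2/\min_\kappa d_\kappa$.

The function $f_\kappa$ is an eigenfunction of the Laplacian with eigenvalue $-2d_\kappa$. The length of its gradient is
\begin{equation}
n_\kappa=\big\|\,[F_{{\rm R},\kappa},\,W_{t,\kappa}F_{{\rm L},\kappa}W_{t,\kappa}^\dagger]\,\big\|_2 ,
\end{equation}
where the bracket denotes the commutator. Integration by parts gives, for continuously differentiable $\varphi$,
\begin{equation}\label{stein}
\E[Z\varphi(Z)]=\E[\tau\varphi'(Z)],\qquad\tau=D^2\sum_\kappa\frac{n_\kappa^2}{2d_\kappa}.
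\end{equation}
In particular $\E\tau=\E Z^2$. By Stein's bound \cite{NPbook}, the total variation distance from $Z$ to a centred Gaussian of the same variance is at most $2\,\E|\tau-\E\tau|/\E\tau$.

Put $\omega=\|C_{\rm L}\|\,\|C_{\rm R}\|$. Then $\omega<R$, because $C_{\rm L}$ is not pure. Also $\|F_{{\rm L},\kappa}\|\,\|F_{{\rm R},\kappa}\|\leq\omega^t$, so $n_\kappa$ is $4\omega^t$-Lipschitz. Hence $\sqrt\tau$ is Lipschitz on the product group, with constant $4D\omega^t/\sqrt{2\min_\kappa d_\kappa}$. The Poincar\'e inequality yields
\begin{equation}
\Var\tau\leq Ct^2\omega^{2t}\,\E\tau .
\end{equation}
By \eqref{varZ}, the total variation distance is at most $C\sqrt t\,(\omega/R)^t$. Changing the mean and the variance of the Gaussian to those of $\zeta_t$ adds an exponentially small error.

A Poincar\'e inequality implies exponential concentration of Lipschitz functions \cite{GM}. For every integer $p\geq1$ we therefore have
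\begin{equation}
(\E\tau^p)^{1/2p}\leq(\E\tau)^{1/2}+C_p\,t\,\omega^t\leq C_p'\sqrt t\,R^t .
\end{equation}
Eq.~\eqref{stein} with $\varphi(z)=z^{2p-1}$ and H\"older's inequality give $\E Z^{2p}\leq(2p-1)^p\,\E\tau^p$. This bounds all moments of $\xi_t^\infty/\sqrt t$ and completes the proof of Proposition 3. \hfill$\square$

\section*{C. The Non-Interacting Point}

At $\Delta=1$ the gates are swaps, and one period permutes the $N$ spins in a single cycle. Let $\cK$ be the single-spin channel that is accumulated from the kicks and the two baths during one round trip. The $t$th power of the permutation has $m=\gcd(t,N)$ cycles, each of which covers $t/m$ round trips. The channel $\Phi_0$ of this chain therefore satisfies
\begin{equation}
\Tr\Phi_0^t=\big(\Tr\cK^{t/m}\big)^m .
\end{equation}
As $\cK$ has the eigenvalue $1$, all traces are determined by its three other eigenvalues.

Now let $\nu$ be the Haar measure. We compare $W_t$ with the operator $W_t^0$ built from the same kicks at $\alpha=0$. On either type of bond, a layer of gates differs from its value at $\alpha=0$ by the factor $e^{-i\alpha H}$, where $H=[\sigma^z\otimes\sigma^z]$ and $\|H\|\leq t$. The average of $H$ under conjugation by the preceding layer of kicks vanishes. Thus the average of $e^{-i\alpha H}$ differs from the identity by at most $\alpha^2t^2/2$.

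Averaging the kicks one at a time, from the inside of $W_t^{0\dagger}W_t$ outwards, we find $\|\E\,W_t^{0\dagger}W_t-1\|\leq N\alpha^2t^2/2$. Hence
\begin{equation}
\E\|W_t-W_t^0\|_2^2\leq4^tN\alpha^2t^2 .
\end{equation}
By \eqref{dual}, $\Tr\Phi^t-\Tr\Phi_0^t$ tends to zero in probability for each fixed $t$ when $N(\Delta-1)^2\to0$. Theorem 1 covers the opposite regime, in which $\Delta\to1$ and $N(\Delta-1)^2\to\infty$.

\end{document}
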